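# The sample complexity of noisy Low Order-Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low Order-Value Optimization (LOVO) minimizes the sum of the $p$ smallest of $r$ functions, which is the minimum of $m=\binom rp$ smooth pieces. We study the unconstrained problem when the functions have Lipschitz gradients, the initial optimality gap is bounded, and each oracle call returns unbiased estimates, with bounded variance, of all $r$ values and gradients. The goal is a point at which the active pieces have gradients of norm at most $\varepsilon$. We prove that, when $p\varepsilon$ is small, the optimal number of calls in the worst case over all dimensions is
$$\varepsilon^{-4}\min\{\sqrt m,\ \varepsilon^{-1}\},$$
up to factors polynomial in $p$ and $\log(r/\varepsilon)$. The upper bound holds for strongly critical points and the lower bound for weakly critical points. For fixed $r$ the exponent is therefore 4, as in smooth optimization, but logarithmically many functions suffice to raise it to 5.

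**Key words:** Order-Value Optimization, noisy evaluations, algorithms, sample complexity, lower bounds.

## 1 Introduction

Let $F_1,\dots,F_r:\mathbb R^n\to\mathbb R$ be continuously differentiable, let $p\in\{1,\dots,r\}$, and let $S_p(x)$ be the sum of the $p$ smallest numbers among $F_1(x),\dots,F_r(x)$. The LOVO problem of Andreani, Martínez, Martínez and Yano [2] is to minimize $S_p$. Each of the $m=\binom rp$ ways of adding $p$ of the functions gives a *piece* $f_j$, and
$$S_p(x)=f_{min}(x):=\min\{f_1(x),\dots,f_m(x)\}.$$
A piece is *active* at $x$ if it attains this minimum. Following the two optimality conditions of [2], we call $x$ *weakly $\varepsilon$-critical* if some active piece has $\|\nabla f_j(x)\|\le\varepsilon$, and *strongly $\varepsilon$-critical* if every active piece does.

The main finding of [2] is that the nonsmoothness of LOVO does little harm: one may identify an active piece and treat it as a smooth objective. That paper closes by proposing the noisy problem for future research. With noise, the active piece can no longer be read off the function values. We determine how much this costs, in the following model.

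**Assumption A.** A point $x_0$ and constants $L,\Delta,\sigma>0$ are given.

1. Each $\nabla F_i$ is $L$-Lipschitz, and $S_p(x_0)-\inf S_p\le\Delta$.
2. A call to the oracle at $x$ returns unbiased estimates of $F_i(x)$ and $\nabla F_i(x)$ for all $i$. Each estimate has mean squared error at most $\sigma^2$. The law of the answer depends only on $x$, and each call uses fresh randomness.

**Theorem 1.1.** *There are $c,C,\varepsilon_0>0$, depending only on $L,\Delta,\sigma$, such that the following holds. Let $1\le p\le r$, $0<\varepsilon\le\varepsilon_0/p$ and $B=\varepsilon^{-4}\min\{\sqrt m,\varepsilon^{-1}\}$.*

*(a) Under Assumption A, in any dimension, a strongly $\varepsilon$-critical point can be found with probability at least $2/3$ using at most $Cp^5B\log^6(p/\varepsilon)\log(mp/\varepsilon)$ calls.*

*(b) There is a dimension $n$ in which every randomized algorithm making at most $cB/p$ calls returns a weakly $\varepsilon$-critical point with probability at most $1/3$, on some instance satisfying Assumption A.*

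For the minimum of $m$ functions ($p=1$), the bounds match up to logarithms for every $m$. For fixed $r$, the complexity is $\varepsilon^{-4}$ up to logarithms. For $p=\lceil\log_2(1/\varepsilon)\rceil$ and $r=2p$, we have $m\ge\varepsilon^{-2}/(2p+1)$, and the complexity is $\varepsilon^{-5}$ up to logarithms. The last two conclusions also hold if each $F_i$ is charged separately.

With exact evaluations, strongly critical points are obtained by examining the nearly active pieces [2, 11], and complexity bounds for LOVO are given in [1]. For one smooth function with noisy gradients, the optimal rate is $\varepsilon^{-4}$ [3, 7]. A direct noisy implementation of the methods of [2] compares values with accuracy of order $\varepsilon^2$ at each of $O(\varepsilon^{-2})$ iterations, which gives $\varepsilon^{-6}$. The same count appears for stochastic trust-region methods [8]; see [4] for a survey of noisy oracles. Stochastic difference-of-convex methods such as [13] assume unbiased subgradients of the concave part, which our oracle does not supply. We know of no earlier optimal rate for noisy LOVO.

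The main new idea behind (a) is to let the algorithm argue by contradiction. It assumes that the points it visits are not critical, and this assumption lets it raise its lower bounds on the pieces without sampling their values. Eventually the bounds become false. Values at logarithmically many points then locate a place where the assumption failed.

Several ingredients have precedents. Ruszczyński [12] tracks function values by means of sampled derivatives. Raising lower bounds during a search recalls Korf's real-time search [9], and our final search imitates the proof of Ekeland's principle [6]. The proof of (b) uses the chains of hidden directions of [5], with the random masking and smooth progress indicators of [3]. Its new feature is that each link of the chain is protected by the unknown identity of the active piece.

Section 2 describes the estimates and the descent procedure shared by our algorithms. Sections 3 and 4 give the algorithms for many and for few pieces. Section 5 proves the lower bound, and Section 6 contains final remarks.

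**Notation.**

- $\|\cdot\|$ is the Euclidean norm, and $f=(f_1,\dots,f_m)$.
- Constants in $O(\cdot)$ depend only on $L,\Delta,\sigma$.
- $\mathbf 1_{\mathcal C}\in\mathbb R^r$ is the indicator vector of $\mathcal C\subset\{1,\dots,r\}$.
- $y_-$ is the vector with components $\min\{y_i,0\}$.

## 2 Estimates and blocks of descent steps

In Sections 2–4 we assume that $p=1$ and $\varepsilon\le1/2$. This suffices for Theorem 1.1(a). Indeed, the $m$ functions $f_j/p$ satisfy Assumption A with $p=1$ and the same constants, and we may apply the result to them with tolerance $\varepsilon/p$.

We use three estimates, each with an assigned *work*. Here $d=\|y-x\|$.

| Estimate | Quantity estimated, for every $j$ | Work |
|---|---|---|
| $\mathrm{Val}(x,a)$ | $f_j(x)$ | $1+\sigma^2/a^2$ |
| $\mathrm{Grad}(x,a)$ | $\nabla f_j(x)$ | $1+\sigma^2/a^2$ |
| $\mathrm{Diff}(x,y,a)$ | $f_j(y)-f_j(x)$ | $1+Ld^2/a+\sigma^2d^2/a^2$ |

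An estimate is *accurate* if all its $m$ errors are at most $a$. Lemma 2.1 follows from the standard majority argument [10].

**Lemma 2.1.** *For $\beta\in(0,1/2)$, an estimate with work $w$ can be made accurate with probability at least $1-\beta$ using $O(w\log(m/\beta))$ calls.*

*Proof.* For Val and Grad, average $N$ answers. For Diff, sample the gradients at $x+(l/N)(y-x)$, $0\le l<N$, and average their inner products with $y-x$. This has bias at most $Ld^2/(2N)$ and variance at most $\sigma^2d^2/N$. In all cases, with $N=O(w)$, each individual error is at most $a/3$ with probability at least $3/4$.

Repeat this $O(\log(m/\beta))$ times. With probability at least $1-\beta$, for every $j$ a majority of the repetitions have error at most $a/3$. For each $j$, return a repetition lying within $2a/3$ of a majority of the repetitions. Two majorities intersect, so its error is at most $a$. □

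Suppose that an algorithm succeeds with total work at most $W$ whenever its estimates are accurate. Take $\beta=1/(3W)$, and stop the algorithm if its work would exceed $W$. It then succeeds with probability at least $2/3$ and makes $O(W\log(3mW))$ calls. **Until the end of Section 4 we therefore assume that all estimates are accurate, and we count work.**

Put
$$\ell=\frac{\varepsilon}{2L},\qquad \delta=\frac{\varepsilon^2}{8L},\qquad u=\frac\delta{32}.$$
Fix an integer $K\ge1$, and let $\rho=2^K$ and $\theta_k=2^k\delta/(8K)$.

A *block* has a base point $\bar x$ and a global variable $v\in\mathbb R^m$, to be thought of as tentative lower bounds for $f(\bar x)$. Each point $x$ passed to the procedure below carries an estimate $g(x)$ of $f(x)-f(\bar x)$, with $g(\bar x)=0$. Running the block means calling Descend$(K,\bar x)$.

**Procedure Descend$(0,x)$.**

**Step 1.** Compute $(G_1,\dots,G_m)=\mathrm{Grad}(x,\varepsilon/4)$ and $J(x)=\{j:\|G_j\|>3\varepsilon/4\}$. We say that $x$ is *visited*. If $J(x)=\emptyset$, terminate the whole algorithm with output $x$.

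**Step 2.** Choose $j\in J(x)$ minimizing $v_j+g_j(x)$, and call the minimum $b$. Set
$$v_i\leftarrow\max\{v_i,\ b-g_i(x)-\delta/2\},\qquad i=1,\dots,m.\tag{1}$$

**Step 3.** Return $x-\ell G_j/\|G_j\|$.

**Procedure Descend$(k,x)$, $1\le k\le K$.**

**Step 1.** Compute $y=$ Descend$(k-1,x)$ and $g(y)=g(x)+\mathrm{Diff}(x,y,u/K)$.

**Step 2.** Compute $z=$ Descend$(k-1,y)$.

**Step 3.** If some component of $v$ increased by more than $\theta_k$ during Step 2, *reject* this pass and go to Step 1, keeping the current $v$. Otherwise return $z$.

Each $g(x)$ is a sum of at most $K$ estimates, so its components have errors at most $u$. Moreover,
$$\|\nabla f_j(x)\|\le\varepsilon\quad\text{for all }j\notin J(x).\tag{2}$$
In particular, termination with $J(x)=\emptyset$ is correct, and we disregard this case below.

Call a visited point $x$ *clear* if $f_j(x)>f_{min}(x)+\delta/4$ for all $j\in J(x)$. One estimate of values suffices to examine all the points of a block.

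**Procedure Test.** Compute $\varphi=\mathrm{Val}(\bar x,u)$. Accept a visited point $x$ if
$$\min_{j\in J(x)}\{\varphi_j+g_j(x)\}>\min_{j}\{\varphi_j+g_j(x)\}+4u.$$

**Lemma 2.2.** *Every clear point is accepted, and every accepted point is strongly $\varepsilon$-critical.*

*Proof.* The number $\varphi_j+g_j(x)$ is within $2u$ of $f_j(x)$. The first claim follows because $\delta/4=8u$. At an accepted point no index of $J(x)$ is active, so (2) gives the second. □

Lemma 2.3 collects the properties of a block. It holds for an arbitrary initial vector.

**Lemma 2.3.** *Consider a block, completed or interrupted, in which $v$ increases from $v^-$ to $v^+$. Let $R_k$ be the number of rejected passes at level $k$.*

*(a) If the block returns $z$, then $\|z-\bar x\|\le\rho\ell$ and*
$$\min_j\{v_j^++f_j(z)-f_j(\bar x)\}\le\min_jv_j^+-\rho\delta/8.$$

*(b) If no clear point is visited, then $\max_j\{v_j^+-f_j(\bar x)\}=\max_j\{v_j^--f_j(\bar x)\}$.*

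*(c) The work is at most $C_1K^2\varepsilon^{-2}\big(\rho^2+\sum_{k=1}^K4^kR_k\big)$, where $C_1$ depends only on $L,\sigma$. Moreover, $\theta_kR_k$ is at most the sum of those increments $v_j^+-v_j^-$ that exceed $\theta_k$.*

*Proof.* (a) By induction, a call at level $k$ returns a point within $2^k\ell$ of its argument. Define
$$\mu(x)=\min_j\{v_j+f_j(x)-f_j(\bar x)\}.$$
This function never decreases as $v$ is updated. We claim that, at the moment when Descend$(k,x)$ returns $z$,
$$\mu(z)\le\mu(x)-h_k,\qquad h_k=2^k\Big(\frac\delta4-\frac{k\delta}{8K}\Big).$$

For $k=0$, the chosen piece has directional derivative at most $-\varepsilon/2$. Hence
$$f_j(z)\le f_j(x)-\ell\varepsilon/2+L\ell^2/2=f_j(x)-\delta.$$
Update (1) leaves $v_j$ unchanged, so $\mu(z)\le b+u-\delta$. It also ensures $\mu(x)\ge b-\delta/2-u$. This proves the claim for $k=0$.

For $k\ge1$, consider the final pass. After Step 1 we have $\mu(y)\le\mu(x)-h_{k-1}$. During Step 2, $\mu(y)$ increases by at most $\theta_k$ and $\mu(x)$ does not decrease. At the end, therefore,
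$$\mu(z)\le\mu(x)-2h_{k-1}+\theta_k=\mu(x)-h_k.$$
Finally, $h_K=\rho\delta/8$.

(b) Let $X=\max_j\{v_j-f_j(\bar x)\}$ just before an update at $x$. Since $x$ is not clear, $b\le X+f_{min}(x)+\delta/4+u$. Thus, for every $i$,
$$b-g_i(x)-\delta/2-f_i(\bar x)\le b-f_i(x)+u-\delta/2\le X-\delta/4+2u\le X.$$
So (1) does not change $X$.

(c) Let $A_k$ be the number of passes begun at level $k$. Each makes at most one Diff estimate of its own, with work $O(K^24^k\varepsilon^{-2})$. There are at most $2A_1$ calls at level 0, each with work $O(\varepsilon^{-2})$. We have $A_K\le1+R_K$ and $A_k\le2A_{k+1}+R_k$ for $k<K$. Multiplying by $4^k$ and summing gives
$$\sum_k4^kA_k\le2\Big(\rho^2+\sum_k4^kR_k\Big),$$
which proves the work bound. The rejected passes at level $k$ occupy disjoint periods of time. In each, some component of the nondecreasing vector $v$ gains more than $\theta_k$. This gives the last assertion. □

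## 3 Noisy LOVO algorithm for many pieces

The first algorithm measures the function values at the base of every block.

**Algorithm N1.** Let $\rho=2^K\in[1/\varepsilon,2/\varepsilon)$ and $x_1=x_0$. For $t=1,2,\dots$:

**Step 1.** Run a block with base $x_t$ and initial vector $\mathrm{Val}(x_t,u/K)$. Interrupt it at the first rejection, if there is one.

**Step 2.** Apply Test. If a point is accepted, output it. Otherwise let $x_{t+1}$ be the point returned by the block.

**Theorem 3.1.** *With accurate estimates, Algorithm N1 is well defined and outputs a strongly $\varepsilon$-critical point with work $O(\varepsilon^{-5}\log^2(1/\varepsilon))$.*

*Proof.* By Lemma 2.2, any output is correct. Suppose that Test accepts nothing at iteration $t$. Then no clear point was visited. By Lemma 2.3(b), every $v_j$ stayed within $u/K$ of $f_j(x_t)$. Since $2u/K<\theta_1$, no pass was rejected, and $x_{t+1}$ is defined. Lemma 2.3(a) gives
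$$f_{min}(x_{t+1})\le f_{min}(x_t)+2u-\rho\delta/8\le f_{min}(x_t)-\rho\delta/16.$$
Hence there are at most $1+16\Delta/(\rho\delta)=O(1/\varepsilon)$ iterations. Each contains at most one rejection, so by Lemma 2.3(c) its work, including the Val estimates, is $O(K^2\varepsilon^{-4})$. □

**Remark.** If only one kind of estimate is noisy, the same algorithm needs work $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ for every $m$. With exact values, Val costs one call, and we take $K=1$. With exact gradients, Grad costs one call and a Diff estimate at level $k$ costs $O(K4^k)$. We then take the least $K\ge1$ with $\rho>16\Delta/\delta$, so that there is a single iteration.

## 4 Noisy LOVO algorithm for few pieces

Assume now that $m\le\varepsilon^{-2}$. We use shorter blocks, and pass the tentative bounds from one block to the next without checking them. Put
$$\Lambda=1+\lceil\log_2(32\Delta/\delta+6)\rceil,\qquad\Gamma=6\Lambda+14.$$
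Choose $\rho=2^K\in[4\Gamma\sqrt m,\,8\Gamma\sqrt m)$, and let
$$\bar M=\lceil32\Delta/(\rho\delta)\rceil+5,\qquad W=2C_1K^5\rho^2\varepsilon^{-2}\bar M.$$

The base points $x_t$ are compared as follows. For each dyadic interval $[s,t]=[i2^k,(i+1)2^k]$, compute $\mathrm{Diff}(x_s,x_t,u2^{k/2}/7)$ as soon as $x_t$ is known. Any interval $[s,t]$ with integer endpoints splits into dyadic intervals, at most two of each length. Let $E_{s,t}\in\mathbb R^m$ be the sum of their estimates, with $E_{t,t}=0$. Since $2/(1-2^{-1/2})<7$,
$$\big|[E_{s,t}]_j-f_j(x_t)+f_j(x_s)\big|\le u\sqrt{t-s}.\tag{3}$$

**Algorithm N2.**

**Step 1.** *Initialization.* Set $x_1=x_0$ and $v_{0,j}=[\mathrm{Val}(x_0,u)]_j-u$ for all $j$.

**Step 2.** *Descent without values.* For $t=1,\dots,\bar M$, run a block with base $x_t$ and initial vector
$$v^-_{t,j}=\max_{0\le s<t}\big\{v_{s,j}+[E_{s,t}]_j-(\Gamma-1)u\sqrt{t-s}\big\}.\tag{4}$$
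Let $v_t$ be its final vector and $x_{t+1}$ the point it returns. As soon as the total work inside the blocks exceeds $W$, interrupt the current block and leave this step. Let $M$ be the index of the last block, completed or not.

**Step 3.** *Search.* Set $t=M$, $w=M$, $\lambda=0$. While $w\ge1$, do the following.

- Compute $\varphi=\mathrm{Val}(x_t,u)$.
- For the integers $s\ge0$ in $[t-w,t]$, put $\hat X_s=\max_j\{v_{s,j}+[E_{s,t}]_j-\varphi_j\}$.
- Among them, choose $t'$ maximizing $\hat X_s-\lambda u\sqrt{t-s}$.
- Replace $(t,w,\lambda)$ by $(t',w/2,\lambda+6)$.

**Step 4.** *Output.* Apply Test to block $t$ and output an accepted point.

For the analysis, define
$$e_{t,j}=v_{t,j}-f_j(x_t),\qquad e^-_{t,j}=v^-_{t,j}-f_j(x_t),\qquad X_t=\max_je_{t,j}.$$
Thus $X_t>0$ means that some tentative lower bound is false. We have $-2u\le e_{0,j}\le0$ and $e_{t,j}\ge e^-_{t,j}$. By (3) and (4),
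$$\max_{s<t}\{e_{s,j}-\Gamma u\sqrt{t-s}\}\ \le\ e^-_{t,j}\ \le\ \max_{s<t}\{e_{s,j}-(\Gamma-2)u\sqrt{t-s}\}.\tag{5}$$

Lemma 4.1 says that a sequence which falls slowly cannot have many large rises unless it ends high. We use it in Lemma 4.2 to show that Step 2 ends with a false bound. Lemma 4.3 shows that Step 3 finds a block responsible for this.

**Lemma 4.1.** *Let $A>0$. Suppose that the real numbers $e_0,\dots,e_M$ satisfy $e_t\ge e_s-A\sqrt{t-s}$ for $s<t$, and $e_M-e_0\le\frac32A\sqrt M$. Put $d_t=e_t-e_{t-1}+A$. Then, for every $a>0$,*
$$\sum_{t:\,d_t>a}d_t\le16A^2M/a.$$

*Proof.* Let the sum have $k\ge1$ terms and value $D$. The remaining steps of the sequence form at most $k+1$ runs, of total length at most $M$. By the Cauchy–Schwarz inequality, their total increment is at least $-A\sqrt{(k+1)M}$. Since $k\le M$,
$$D\le kA+A\sqrt{(k+1)M}+\tfrac32A\sqrt M\le4A\sqrt{kM}.$$
Square this inequality and use $k\le D/a$. □

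**Lemma 4.2.** *At the end of Step 2, $X_M>\Gamma u\sqrt M$.*

*Proof.* Suppose otherwise, and put $d_{t,j}=e_{t,j}-e_{t-1,j}+\Gamma u$. By (5), Lemma 4.1 applies to each component with $A=\Gamma u$. Hence
$$\sum_{(t,j):\,d_{t,j}>a}d_{t,j}\le16m\Gamma^2u^2M/a\qquad\text{for all }a>0.\tag{6}$$

By (5) with $s=t-1$, the increase of $v_j$ during block $t$ is at most $d_{t,j}$. Let $\bar R_k$ be the number of rejections at level $k$ in all the blocks. Lemma 2.3(c) and (6) give
$$4^k\bar R_k\le4^k\cdot16m\Gamma^2u^2M/\theta_k^2=m\Gamma^2K^2M\le\rho^2K^2M.$$
The total work in the blocks is therefore at most $C_1K^2\varepsilon^{-2}\rho^2M(1+K^3)\le W$. So no interruption occurred, and $M=\bar M$.

Next, (6) with $a=4\Gamma u\sqrt m$ gives
$$\sum_{t=1}^M\max_jd_{t,j}\le Ma+16m\Gamma^2u^2M/a=8\Gamma u\sqrt m\,M\le M\rho\delta/16.$$
Let $\mu_t=\min_jv_{t,j}$. We have $\mu_0\le f_{min}(x_0)$ and $\mu_1\le\mu_0+\max_jd_{1,j}$. For $1\le t<M$, Lemma 2.3(a) yields
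$$\mu_{t+1}\le\min_j\{f_j(x_{t+1})+e_{t,j}\}+\max_jd_{t+1,j}\le\mu_t-\rho\delta/8+\max_jd_{t+1,j}.$$
Adding these inequalities,
$$\mu_M\le f_{min}(x_0)-(M-1)\rho\delta/8+M\rho\delta/16.$$
On the other hand, (5) with $s=0$ gives
$$\mu_M\ge f_{min}(x_0)-\Delta-2u-\Gamma u\sqrt M\ge f_{min}(x_0)-\Delta-M\rho\delta/32.$$
Thus $M\le32\Delta/(\rho\delta)+4<\bar M$, a contradiction. □

**Lemma 4.3.** *Step 3 ends with an index $t\ge1$, and block $t$ visited a clear point.*

*Proof.* We show that Step 3 preserves the property
$$X_s\le X_t+\lambda u\sqrt{t-s}\qquad\text{whenever }0\le s<t-w.\tag{7}$$
Initially it is vacuous. For $s\in[t-w,t]$, (3) gives $|\hat X_s-X_s|\le2u\sqrt w$. By the choice of $t'$, these $s$ satisfy
$$X_s-\lambda u\sqrt{t-s}\le X_{t'}-\lambda u\sqrt{t-t'}+4u\sqrt w.\tag{8}$$
Combining (7) with the case $s=t$ shows that (8) also holds for $s<t-w$. Hence, for all $s<t'$,
$$X_s\le X_{t'}+\lambda u\sqrt{t'-s}+4u\sqrt w.$$
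If $t'-s>w/2$, then $4\sqrt w\le6\sqrt{t'-s}$. This proves (7) for the new triple.

The loop runs at most $\Lambda$ times and ends with $w<1$. The final index therefore satisfies
$$X_s\le X_t+6\Lambda u\sqrt{t-s}\qquad\text{for all }s<t.\tag{9}$$
By (8) with $s=t$, one iteration lowers $X_t$ by at most $4u\sqrt w$. These losses add up to at most $14u\sqrt M$. Lemma 4.2 and $\Gamma\ge14$ now give $X_t>0$. Since $X_0\le0$, we have $t\ge1$.

Suppose that block $t$ visited no clear point. By Lemma 2.3(b), $X_t=\max_je^-_{t,j}$. By (5), some $s<t$ then satisfies
$$X_t\le X_s-(\Gamma-2)u\sqrt{t-s}.$$
This contradicts (9), because $\Gamma-2>6\Lambda$. □

**Theorem 4.1.** *If $m\le\varepsilon^{-2}$ and the estimates are accurate, Algorithm N2 outputs a strongly $\varepsilon$-critical point with work $O(\sqrt m\,\varepsilon^{-4}\log^6(1/\varepsilon))$. It uses function values at only $O(\log(1/\varepsilon))$ points.*

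*Proof.* Correctness follows from Lemmas 4.3 and 2.2. The numbers $K,\Lambda,\Gamma$ are $O(\log(1/\varepsilon))$, and $\rho\bar M=O(\varepsilon^{-2})$. A single estimate in a block has work $O(W)$, so the blocks have total work
$$O(W)=O(\sqrt m\,\varepsilon^{-4}\log^6(1/\varepsilon)).$$

A dyadic interval of length $h\le\bar M$ joins points at distance at most $h\rho\ell$. Since $h=O(\varepsilon^{-2})$, its estimate has work
$$O(h^{3/2}\rho^2+h\rho^2\varepsilon^{-2})=O(h\rho^2\varepsilon^{-2}).$$
All these estimates together have work $O(\Lambda\bar M\rho^2\varepsilon^{-2})$, which is within the stated bound. Finally, there are at most $\Lambda+2$ Val estimates, each with work $O(\varepsilon^{-4})$. □

Theorems 3.1 and 4.1, with the reductions of Section 2, prove Theorem 1.1(a).

## 5 Lower bound

We build a chain of $T$ slopes, each running along a secret coordinate. The entrance to the next slope opens only near the stationary position of the active piece. An algorithm must therefore identify that piece or try the pieces one at a time. The advantage of the active piece builds up so gradually along each slope that both options are expensive.

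### 5.1 The functions

Let $\bar m=\min\{m,\lfloor\varepsilon^{-2}\rfloor\}$. In this section $\rho=\sqrt{\bar m}$. Fix smooth functions $\gamma,h:\mathbb R\to\mathbb R$ with bounded second derivatives such that:

- $\gamma$ is nondecreasing, equals 0 on $(-\infty,0]$ and equals 1 on $[1,\infty)$;
- $|h|\le3$, $0\le h'\le1$, and $h'=1$ on $[-2,2]$.

Define
$$\chi(w)=1-\gamma(8\|w\|^2-1),\qquad\psi(s)=\int_0^s\gamma(2\tau-1)\,\gamma(\rho+3-\tau)\,d\tau.$$
Then $\chi=1$ for $\|w\|\le1/4$ and $\chi=0$ for $\|w\|\ge1/2$. The function $\psi$ is nondecreasing, vanishes for $s\le1/2$, has slope 1 on $[1,\rho+2]$, and is at most $\rho+3$. Choose an absolute constant $\kappa>0$ with $\kappa(1+3\sup\|\nabla\chi\|)\le1/4$.

The variables are $(y,w)\in\mathbb R^{TN}\times\mathbb R^r$, and the initial point is 0. Divide the coordinates of $y$ into $T$ groups of size $N$. An instance is specified by the following *secrets*, chosen independently and uniformly:

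- a coordinate $a_t$ in group $t$, for $1\le t\le T$;
- a set $\mathcal C_t$ in a fixed family of $\bar m$ subsets of $\{1,\dots,r\}$ of size $p$, for $0\le t<T$.

Write $s_t=y_{a_t}$. For $0\le t<T$ let
$$V_t(y)=\gamma\Big(\frac{s_t-2}\rho\Big)\Big[1-\gamma\Big(\sum_{k>t}\gamma(s_k-1)^2\Big)\Big],$$
with the first factor omitted when $t=0$. Define
$$H_i(y,w)=\sum_{t=0}^{T-1}V_t(y)\Big(7\,[\mathbf 1_{\mathcal C_t}]_i+\frac\kappa p\,\chi(w-\mathbf 1_{\mathcal C_t})\,h(s_{t+1})\Big).\tag{10}$$

If $V_t\ne0$, then $s_t>2$ (or $t=0$), and $s_k<2$ for all $k>t$. So at most one $V_t$ is nonzero at any point. Where $V_t$ vanishes, its derivatives vanish too.

The sum $Q=\sum_{k>t}\gamma(s_k-1)^2$ has a bounded diagonal Hessian and satisfies $\|\nabla Q\|^2\le4\|\gamma'\|_\infty^2Q$. Only the region $Q\le1$ contributes to $V_t$. It follows that $H_i$, its gradient and its Hessian are bounded in norm by an absolute constant $C_2$.

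For a radius $R\ge T\rho$, put
$$\eta=\frac\kappa{2(\rho+2)},\qquad P(y)=\frac\eta2\|y\|^2+\frac12\|y_-\|^2,\qquad\zeta(y)=1-\gamma\Big(\frac{\|y\|^2}{R^2}-1\Big).$$
The functions of the instance, before scaling, are
$$F_i(y,w)=\frac{\|w\|^2}{2p}-h(w_i)+\frac{P(y)}p-\zeta(y)\Big[(C_2+2)\sum_{t=1}^T\psi(s_t)+H_i(y,w)\Big].\tag{11}$$

**Lemma 5.1.** *There is an absolute constant $C_3$ such that, for $R$ large enough in terms of $p,T,\rho$:*

*(a) Each $\nabla F_i$ is $C_3$-Lipschitz, and $S_p(0)-\inf S_p\le C_3pT\rho$.*

*(b) If $\|y\|\ge R$ or $s_T\le1/2$, every active piece has gradient of norm at least $\kappa/2$.*

*Proof.* The bracket in (11) has value $O(T\rho)$, gradient $O(\sqrt T)$ and Hessian $O(1)$. The gradient and Hessian of $\zeta$ are $O(1/R)$ and $O(1/R^2)$. All these constants are absolute. So the last term of (11) obeys bounds of the same orders as the bracket, and (a) follows.

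If $\|y\|\ge R$, then $\|\nabla P(y)\|\ge\eta R$. The other terms contribute $O(p\sqrt T)$ to the $y$-gradient of a piece. This proves (b) in that region when $R$ is large.

Now let $\|y\|<R$, so that $\zeta=1$ nearby, and let $s_T\le1/2$. If some $s_k$ lies in $[1,\rho+2]$, the derivative of every piece with respect to $s_k$ is at most
$$\eta(\rho+2)-p(C_2+2)+pC_2\le-1.$$

Otherwise, let $t$ be the last index with $s_t>\rho+2$, or $t=0$ if there is none. Then $t<T$ and $s_k<1$ for all $k>t$, so $V_t=1$ nearby. Since $|h|\le3$, the $p$ smallest functions are exactly those indexed by $\mathcal C_t$. The $w$-gradient of the unique active piece is
$$w-z-\kappa h(s_{t+1})\nabla\chi(w-\mathbf 1_{\mathcal C_t}),\qquad z_i=h'(w_i)[\mathbf 1_{\mathcal C_t}]_i.$$
If its norm exceeds $\kappa$, we are done. If not, then $\|w-z\|\le1/4$. Hence all $|w_i|\le2$, so $z=\mathbf 1_{\mathcal C_t}$ and $\chi(w-\mathbf 1_{\mathcal C_t})=1$. The derivative of the active piece with respect to $s=s_{t+1}$ is then at most
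$$\eta s+\min\{s,0\}-\kappa h'(s),$$
which is at most $-\kappa/2$ for every $s<1$. □

### 5.2 The oracle

Fix $q\in(0,1]$. At a query $(y,w)$, let $k$ be the last index with $s_k>1/2$, or $k=0$ if there is none. Draw independent Bernoulli variables $\alpha,\beta$ with means $q/\bar m$ and $q$. If $k<T$, modify the term $t=k$ of (10): multiply its first summand by $\alpha\bar m/q$ and its second by $\beta/q$. Return the values and gradients of the resulting functions (11), with $k$ held fixed. If $k=T$, answer exactly.

This oracle is unbiased. Near the query, $V_k$ equals its first factor, so $\zeta V_k$ has gradient $O(1/\rho)$. Since $\rho^2=\bar m$,
$$\text{values have variance }O(\bar m/q),\qquad\text{gradients have variance }O(1/q).\tag{12}$$

**Lemma 5.2.** *Let $N$ be large enough in terms of $R,T,\bar m,q$. Any randomized algorithm making at most $T\bar m/(32q)$ calls outputs, with probability at least $2/3$, a point with $\|y\|>2R$ or $s_T\le1/2$. The probability includes the choice of the secrets.*

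*Proof.* We simulate the oracle in stages $\nu=0,\dots,T$. In stage $\nu$, the *released* secrets are $a_1,\dots,a_\nu$ and $\mathcal C_0,\dots,\mathcal C_{\nu-1}$. A query ends stage $\nu<T$ if
$$\alpha=1,\qquad\text{or}\qquad\beta=1\ \text{ and }\ \|w-\mathbf 1_{\mathcal C_\nu}\|<1/2.\tag{13}$$
In that case $\mathcal C_\nu$ and $a_{\nu+1}$ are released before the query is answered. Call a point chosen in stage $\nu$ *lucky* if $\|y\|\le2R$ and $s_t>1/2$ for some $t>\nu$.

The answer to a query that is not lucky can be computed from the query, $\alpha,\beta$ and the released secrets. Indeed, if $\|y\|>2R$, no secret is involved. Otherwise $k\le\nu$, and the terms of (10) and (11) with $t>k$ vanish together with their gradients. The coordinates $s_t$ with $t>k$ do not affect the remaining functions $V_0,\dots,V_k$. The only term that could need a further secret is the term $t=k=\nu$ of (10), and it contributes nothing unless (13) holds.

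Let the simulator use this rule for all queries, lucky or not. It agrees with the true oracle until the first lucky query. In the simulation, the unreleased coordinates $a_t$ are independent of the history. A vector with $\|y\|\le2R$ has at most $16R^2$ components above $1/2$. Hence each query, and the output, is lucky with probability at most $16R^2/N$. For large $N$, the probability that any of them is lucky is at most $1/12$.

Condition on the history at the start of stage $\nu<T$. The set $\mathcal C_\nu$ is still uniform. Consider the queries that the algorithm would make if they were all answered without a release. They are independent of $\mathcal C_\nu$, and they coincide with the actual queries up to and including the one that ends the stage. The $\bar m$ possible balls in (13) are disjoint. So each of these queries satisfies (13) with probability at most $2q/\bar m$.

Call a stage *short* if it ends within $\bar m/(16q)$ queries. By the union bound, each stage is short with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $T/2$ stages are short. In that event the algorithm has too few calls to reach stage $T$, and an output that is not lucky has the stated property. Finally, $3/4-1/12=2/3$. □

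*Proof of Theorem 1.1(b).* Let $A=4\varepsilon/\kappa$. Replace each $F_i$ by
$$x\longmapsto\frac{C_3A^2}L\,F_i\Big(\frac{Lx}{C_3A}\Big),$$
and scale the oracle in the same way. The gradients are multiplied by $A$ and become $L$-Lipschitz. At the points covered by Lemma 5.1(b), every active piece now has gradient of norm at least $2\varepsilon$.

By (12) and $\bar m\le\varepsilon^{-2}$, all variances become $O(\varepsilon^2/q)$. Take $q=C_4\varepsilon^2$, with $C_4$ large enough to make them at most $\sigma^2$. The initial gap becomes $O(\varepsilon^2pT\rho)$. Take $T=\lfloor c_1/(p\rho\varepsilon^2)\rfloor$, with $c_1$ small enough to make it at most $\Delta$. Since $\rho\le1/\varepsilon$, we have $q\le1$ and $T\ge1$ when $\varepsilon\le\varepsilon_0/p$ and $\varepsilon_0$ is small.

Thus Assumption A holds for every choice of the secrets, and
$$\frac{T\bar m}{32q}\ge\frac{c_1\sqrt{\bar m}}{64\,C_4\,p\,\varepsilon^4}\ge\frac{cB}p.$$
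By Lemmas 5.1 and 5.2, an algorithm making at most $cB/p$ calls succeeds with probability at most $1/3$ on average over the secrets. The same bound therefore holds for some fixed choice of them. □

## 6 Final remarks

For fixed $r$, the conclusion of [2] survives noise: up to logarithms, strongly critical points of LOVO have the same sample complexity as stationary points of a smooth function. When the number of pieces grows, an extra factor $\min\{\sqrt m,1/\varepsilon\}$ is necessary and sufficient, up to the factors in Theorem 1.1. By the remark in Section 3, it arises only when values and gradients are both noisy.

We have counted oracle calls only. Both algorithms handle vectors with $m$ components, which is expensive for large $p$. As in [3], the lower bound uses a large dimension and errors that are large with small probability. The following questions remain open:

- The optimal rate in fixed dimension or with Gaussian errors.
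- The exact dependence on $p$ and the logarithmic factors.
- The optimal rate when one random sample can be evaluated at several points.
- Noisy LOVO problems with nonlinear constraints.

## References

[1] G. Q. Álvarez and E. G. Birgin. A first-order regularized algorithm with complexity properties for the unconstrained and the convexly constrained low order-value optimization problem, *Journal of Global Optimization* (2025).

[2] R. Andreani, J. M. Martínez, L. Martínez and F. Yano. Low Order-Value Optimization and applications, *Journal of Global Optimization* 43, pp. 1–22 (2009).

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization, *Mathematical Programming* 199, pp. 165–214 (2023).

[4] A. S. Berahas, L. Cao and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization, arXiv:2610.41086 (2026).

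[5] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I, *Mathematical Programming* 184, pp. 71–120 (2020).

[6] I. Ekeland. On the variational principle, *Journal of Mathematical Analysis and Applications* 47, pp. 324–353 (1974).

[7] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming, *SIAM Journal on Optimization* 23, pp. 2341–2368 (2013).

[8] B. Jin, K. Scheinberg and M. Xie. Sample complexity analysis for adaptive optimization algorithms with stochastic oracles, *Mathematical Programming* 209 (2025).

[9] R. E. Korf. Real-time heuristic search, *Artificial Intelligence* 42, pp. 189–211 (1990).

[10] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] J.-S. Pang, M. Razaviyayn and A. Alvarado. Computing B-stationary points of nonsmooth DC programs, *Mathematics of Operations Research* 42, pp. 95–118 (2017).

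[12] A. Ruszczyński. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization, *SIAM Journal on Control and Optimization* 59, pp. 2301–2320 (2021).

[13] Y. Xu, Q. Qi, Q. Lin, R. Jin and T. Yang. Stochastic optimization for DC functions and non-smooth non-convex regularizers with non-asymptotic convergence, *Proceedings of the 36th International Conference on Machine Learning* (2019).
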